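# Square-Root Regret against All Stationary Policies in Online Control with Unknown Dynamics and Unknown Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online control, a learner steers a dynamical system along one trajectory while an adversary changes the cost. Existing regret bounds compare the learner with linear policies, or with another class of bounded complexity, although the best policy can be far better than every member of the class. We show that this restriction can be removed when the disturbances are i.i.d. We consider stable, possibly nonlinear systems with an unknown noise distribution and adversarial Lipschitz costs that need not be convex, and we measure regret against *all* stationary policies.

With *known* dynamics, the minimax regret is $\tilde\Theta(\sqrt{d_uT})$, where $d_u$ is the control dimension. With *unknown* dynamics that are linear in known features, regret $\tilde O(d^{3/2}\sqrt T)$ is attainable under a smoothness condition on the noise that includes the Gaussian case. For unknown dynamics and general adversarial costs, a $\sqrt T$ bound was previously known against linear policies, with a linear system, convex costs and known Gaussian noise. Our bounds are information-theoretic. They rest on a controller that lazily imitates the posterior law of the comparator's last few actions.

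## 1 Introduction

Online control applies the regret criterion of online learning to dynamical systems. In each round the learner sees a state, chooses a control, and only then learns the cost function. The control also moves the state, so it affects later costs.

For linear systems and convex costs, a sequence of works has established $\sqrt T$ regret in increasingly general settings. Cohen et al. (2018) and Agarwal et al. (2019) treat known dynamics with adversarial costs. Plevrakis and Hazan (2020) treat unknown dynamics with a fixed cost. Cassel et al. (2022b) treat unknown dynamics and adversarial costs together, under Gaussian noise.

All of these results compete with *linear* policies, which is a real restriction once the cost is not quadratic. For example, let $x_{t+1}=w_t$ be a standard Gaussian scalar, and let $c(x,u)=\max\{u,2|x|-u\}$. The policy $u=|x|$ is optimal. By symmetry and convexity, no affine function of the past disturbances does better than a constant control. A learner with zero regret against linear policies can therefore lose $\Omega(T)$ against the best policy.

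We ask whether a restricted policy class is statistically necessary. That is, can a learner who knows neither the dynamics nor the noise distribution have $\mathrm{poly}(d)\sqrt T$ regret against every stationary policy, when the costs are adversarial? We show that it can, even without convexity. We first treat *known* dynamics, where only the noise distribution and the costs are unknown, and then *unknown* dynamics, which is our main result.

### 1.1 Techniques and Results

**Techniques.** There are three obstacles. First, both the comparator and the noise distribution are nonparametric. Covering either one gives regret whose exponent tends to $1$ as the dimension grows. Second, a stable system need not mix under nonlinear feedback: the closed loop can be periodic or have many invariant laws. Third, a nonconvex problem with memory calls for a randomized learner that rarely switches. Such learners need inputs that do not depend on their own random choices, and disturbances estimated from an unknown model do depend on those choices.

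For the first obstacle, we pass to a Bayesian problem and follow only the comparator's last $O(\log T)$ controls. This target changes in every round. However, an exchangeability argument shows that the total information received about it is at most the entropy of a single such window. For the second, the learner keeps a sample with exactly the posterior law of the window and repairs it after each observation, so errors do not accumulate. For the third, we bound the cost of dependence by the mutual information between the learner's random seed and its inputs. A rarely updated least-squares model keeps this information polylogarithmic in $T$.

**Our results.** With known dynamics and arbitrary sub-Gaussian noise, we obtain regret $\tilde O(\sqrt{d_uT})$, which is optimal up to logarithmic factors. With unknown dynamics, we obtain $\tilde O(d^{3/2}\sqrt{(1+J)T})$, where $d$ is the largest dimension in the model and $J$ measures the smoothness of the noise. Table 1 compares these bounds with earlier ones.

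Our guarantees hold in expectation. The controller is explicit for each prior, and the worst-case controller comes from minimax duality. We make no claim of computational efficiency. In this generality, even minimizing one cost function takes exponentially many evaluations.

*Table 1: Settings with $\tilde O(\sqrt T)$ regret. The first three rows have polynomial-time algorithms.*

| Work | Dynamics | Noise | Costs | Benchmark |
|---|---|---|---|---|
| Agarwal et al. (2019) | known, linear | adversarial | adversarial, convex | linear |
| Plevrakis and Hazan (2020) | unknown, linear | Gaussian | fixed, convex | linear |
| Cassel et al. (2022b) | unknown, linear | Gaussian | adversarial, convex | linear |
| Kakade et al. (2020) | unknown, linear in features, episodic | Gaussian | announced in advance | any class |
| Theorem 3.4 | known, nonlinear | unknown law | adversarial, Lipschitz | all stationary |
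| Theorem 3.6 | unknown, linear in features | unknown smooth law | adversarial, Lipschitz | all stationary |

### 1.2 Related Works

The closest work is Cassel et al. (2022b). They combine optimistic costs with a lazy experts algorithm, and they identify the third obstacle above. They avoid it by simulating disturbances from the known Gaussian law, which is not available to us. Cassel et al. (2022a) study stochastic convex costs. Hazan et al. (2020) and Simchowitz et al. (2020) obtain $T^{2/3}$ regret for general convex costs with unknown dynamics and adversarial disturbances. These works also use linear benchmarks.

Several papers enlarge the benchmark. Chen et al. (2021) compete with neural networks in an episodic model, and Xu (2026) competes with general policy classes on a known linear system. Both allow adversarial disturbances. In that case some restriction on the class is unavoidable, because the disturbances can write the round number into the state. Kakade et al. (2020) allow arbitrary policies and do not assume our stability condition, but they need resets and see each cost before acting.

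For adversarial Markov decision processes, Even-Dar et al. (2009) assume known transitions and uniform mixing, while Rosenberg and Mansour (2019) treat finite episodic models. Wan et al. (2024) study fixed rewards and unknown exogenous noise, with bounds that depend on an effective dimension of the noise.

We use several existing ideas.

- Bounding Bayesian regret by information is due to Russo and Van Roy (2016). Bubeck et al. (2015) combine it with minimax duality.
- Resampling only when a distribution changes goes back to Kalai and Vempala (2005) and Geulen et al. (2010).
- Matching the marginals of a process by a Markov rule is due to Derman and Strauch (1966).
- Analyzing i.i.d. contexts through one fixed context appears in Neu and Olkhovskaya (2020). In our problem the context is itself part of the training data.
- The determinant-doubling schedule is from Abbasi-Yadkori et al. (2011). Zhang et al. (2022) also update one learner rarely so that the stream it passes to another stays nearly i.i.d.

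## 2 Preliminary

**Notations.** We use Euclidean and operator norms. We write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information, and $P+v$ for the translate of a law $P$ by a vector $v$. The notation $O(\cdot)$ hides polynomial factors in the constants $\kappa,1/\gamma,D,W$ defined below. The notation $\tilde O(\cdot)$ also hides polylogarithmic factors in $T$, $d$ and $1+J$. We assume $T\ge2$ and $\kappa,D,W\ge1$.

The state $x_t\in\mathbb R^{d_x}$ starts at $x_1=0$. The control $u_t$ lies in a compact set $\mathcal U\subset\mathbb R^{d_u}$ of vectors of norm at most $D$. With $z_t=(x_t,u_t)$, the dynamics are
$$x_{t+1}=\theta\phi(z_t)+w_t. \tag{1}$$
The feature map $\phi$ takes values in $\mathbb R^{d_\phi}$. It is known and $1$-Lipschitz, with $\|\phi(0)\|\le1$. The matrix $\theta$ belongs to a known set $\Theta$. We put $d=\max\{d_x,d_u,d_\phi\}$.

**Assumption 1 (stability).** Let $\gamma\in(0,1)$ and $\rho=1-\gamma$. Every $\theta\in\Theta$ has $\|\theta\|\le\kappa$. Any two solutions of (1) with the same $\theta$, the same controls and arbitrary disturbances $w,w'$ satisfy
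$$\|x_k-x'_k\|\le\kappa\rho^k\|x_0-x'_0\|+\kappa\sum_{s=0}^{k-1}\rho^{k-1-s}\|w_s-w'_s\|.$$

A linear system has $\phi(z)=z$ and $\theta=(A\;B)$, and the inequality follows from the usual condition $\|A^k\|\le\kappa\rho^k$. It also holds for nonlinear systems that are $\rho$-contractions in the state.

**Assumption 2 (noise and costs).** The $w_t$ are i.i.d. from an unknown law $P$ with $\mathbb E\exp(\|w\|^2/W^2)\le2$. The costs $c_1,\dots,c_T$ are arbitrary $1$-Lipschitz functions of $z$, fixed before the game starts.

Subtracting constants, we take $c_t(0)=0$. The next assumption is used only when $\theta$ is unknown.

**Assumption 3 (smoothness).** The law $P$ has mean zero and a density, and $\mathrm{KL}(P+v\,\|\,P)\le J\|v\|^2$ for all $v$.

The inequality holds with $J=1/(2\sigma^2)$ for $\mathcal N(0,\sigma^2\mathrm{Id})$ and for its convolution with any law. It also holds for every density $e^{-\psi}$ such that $\nabla\psi$ is $2J$-Lipschitz.

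**Online Control.** The learner knows $T$ and the constants above. In each round $t$:

- the learner observes $x_t$ and chooses $u_t\in\mathcal U$;
- the learner pays $c_t(z_t)$ and observes the function $c_t$;
- the state moves according to (1).

A *stationary policy* is a measurable, possibly randomized rule $\pi(\cdot\mid x)$, together with a state law $\nu$ that is invariant under $\pi$. Let $\mathcal M(\theta,P)$ be the set of resulting state-control laws $\mu=\nu\otimes\pi$. We assume neither continuity nor mixing. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^Tc_t(z_t)-\inf_{\mu\in\mathcal M(\theta,P)}\sum_{t=1}^T\mathbb E_{z\sim\mu}\,c_t(z).$$
The comparator may depend on $\theta$, $P$ and all the costs. The next lemma, proved in Appendix C, shows that this benchmark also covers policies with memory.

**Lemma 2.1.** *(i) Let $(z_t,w_t)_{t\in\mathbb Z}$ be a stationary solution of (1) in which $w_t\sim P$ is independent of $z_t$. Then the law of $z_0$ belongs to $\mathcal M(\theta,P)$.*

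*(ii) Suppose $c_t=c$ for all $t$. Then $T\inf_\mu\mathbb E_\mu c\le\mathrm{OPT}_T+O(1)$, where $\mathrm{OPT}_T$ is the optimal expected cost over all history-dependent policies that know $\theta$ and $P$.*

Part (i) covers the steady states of stable linear policies and disturbance-action policies. On a linear system with Gaussian noise their controls are unbounded, but clipping the controls at radius $D=O(\sqrt{\log T})$ changes their total cost by $O(1)$.

## 3 Main Results

### 3.1 Known Dynamics

We develop the tools of this subsection for general $\theta$, since Section 3.2 needs them too. Set
$$\delta=\frac1{(1+J)T^2},\qquad L=1+\Big\lceil\frac{\ln T}{\gamma}\Big\rceil,\qquad n=\lceil\sqrt T\rceil,\qquad m=n+L,$$
with $J=0$ when $\theta$ is known. Let $\mathcal U_\delta\subseteq\mathcal U$ be a $\delta$-net with at most $(1+2D/\delta)^{d_u}$ points. A *window* is an element of $\mathcal S=\mathcal U_\delta^{L+1}$, so $\ln|\mathcal S|=\tilde O(d_u)$. The learner plays in $\mathcal U_\delta$, and its window is $U_t=(u_{t-L},\dots,u_t)$.

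An *environment* is a tuple $E=(\theta,P,c_{1:T},\mu)$ with $\mu\in\mathcal M(\theta,P)$. Regret in $E$ means regret against this $\mu$. It suffices to bound regret when $E$ is drawn from a known prior.

**Lemma 3.1.** *Consider controllers that play in $\mathcal U_\delta$ and, after round $t$, see $c_t$ and a signal $y_t$ computed from the trajectory so far. Suppose there is a $\sigma$-finite measure $\lambda$ such that $y_{1:T}$ has a density with respect to $\lambda^{\otimes T}$, in every environment and under every fixed control sequence. If every finitely supported prior admits a controller with expected regret at most $C$, then one controller has regret at most $C$ in every environment.*

Fix such a prior. A stationary policy may remember the noise forever, so we replace the comparator by a *reference process* with finite memory. Given $E$, write $\mu=\nu\otimes\pi$, extend the disturbances to all $t\in\mathbb Z$, and choose a residue class modulo $n$ uniformly at random. The rounds in this class are called *resets*. At a reset, draw $x_t^\circ\sim\nu$ afresh. In every other round, put
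$$x^\circ_t=\theta\phi(z^\circ_{t-1})+w_{t-1}.$$
In all rounds, draw $u^\circ_t\sim\pi(\cdot\mid x_t^\circ)$ and put $z_t^\circ=(x_t^\circ,u_t^\circ)$.

This process uses the same disturbances as the learner, and $z^\circ_t\sim\mu$ given $E$. Let $v_t^\circ$ be a nearest point to $u_t^\circ$ in $\mathcal U_\delta$, and let $S^\circ_t=(v^\circ_{t-L},\dots,v^\circ_t)$.

Our first observation is that new data say little about the current reference window. The window is a time-invariant random function of $E$ and the *last* $m$ disturbances. By exchangeability we may replace these by the *first* $m$, which turns the moving target into a fixed one.

**Lemma 3.2.** *Let $\vartheta$ be a function of $E$, and let $\omega_t=g(w_t)$ for a fixed measurable map $g$. Then*
$$\sum_{t=m+1}^TI(S_t^\circ;\,\omega_t,c_t\mid\vartheta,\omega_{<t},c_{<t})\le\ln|\mathcal S|.$$

Our second observation is that the learner can imitate such a target cheaply. After round $t$ it forms a *record* $O_t$, which contains $c_t$ and an estimate of $w_t$. Algorithm 1 keeps a window $S_t$ that has the same law as $S_t^\circ$ given the past records.

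> **Algorithm 1: Lazy posterior imitation**
>
> **Input:** a prior and a rule for forming records.
>
> **Initialize:** draw $S_1$ from the law of $S_1^\circ$.
>
> **For** $t=1,\dots,T$:
> 1. Play the last entry of $S_t$, and form the record $O_t$.
> 2. Let $p_t=\mathrm{Law}(S_t\mid O_{\le t})$ and $q_t=\mathrm{Law}(S_t^\circ\mid O_{\le t})$.
> 3. With probability $\min\{1,q_t(S_t)/p_t(S_t)\}$, set $S'_t=S_t$. Otherwise *repair*: draw $S_t'$ from the law proportional to $(q_t-p_t)^+$.
> 4. Draw $S_{t+1}$ from $\mathrm{Law}(S^\circ_{t+1}\mid S_t^\circ=s,\,O_{\le t})$ evaluated at $s=S_t'$.

Let $\xi$ be the learner's entire random seed. It is independent of $E$, the noise and the reference process. The conditional laws in Algorithm 1 average over the seed as well as the prior. They are well defined by induction, since those used in round $t$ depend only on the rules that produced $S_1,\dots,S_t$.

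We require the records to retain the information in the noise.

**Property 1.** There are a function $\vartheta$ of $E$ and a fixed map $\omega_t=g(w_t)$ such that, for every $t\ge0$, the tuples $(\vartheta,\xi,O_{\le t})$ and $(\vartheta,\xi,\omega_{\le t},c_{\le t})$ determine each other.

We call $\Lambda=I(\vartheta,\xi;O_{1:T})$ the *leakage* of the records.

**Lemma 3.3.** *Suppose Property 1 holds. For any measurable functions $\ell_t$ with values in $[-R,R]$, Algorithm 1 satisfies*
$$\sum_{t=m+1}^T\big|\mathbb E\,\ell_t(U_t,O_{\le t})-\mathbb E\,\ell_t(S_t^\circ,O_{\le t})\big|\le2R(L+1)\Big(m+\sqrt{T(2\Lambda+\ln|\mathcal S|)}\Big).$$

When $\theta$ is known, the learner recovers $w_t$ and records a rounded copy of it, so $\Lambda=0$. By stability, each cost is almost a function of the window and the records. This gives our first theorem. The proofs for this subsection are in Appendix A.

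**Theorem 3.4.** *Under Assumptions 1 and 2, with $\theta$ known, there is a controller with $\mathrm{Reg}_T\le\tilde O(\sqrt{d_uT})$ for every $P$ and every cost sequence. Conversely, for $T\ge d_u$, there is a control set in the unit ball on which every controller has worst-case regret $\Omega(\sqrt{d_uT})$, even against constant policies.*

### 3.2 Unknown Dynamics

When $\theta$ is unknown, the learner can only record a residual $r_t=x_{t+1}-\hat\theta_t\phi(z_t)$. Both the residual and the estimate $\hat\theta_t$ depend on the seed. If the records reveal the learner's window, then $p_t$ becomes a point mass, and Algorithm 1 may repair in almost every round. The records must therefore describe the noise and the model accurately while saying little about the learner's choices.

We first make the parameter finite. Let $\Theta_\delta\subseteq\Theta$ be a $\delta$-net with at most $(1+2\kappa/\delta)^{d_xd_\phi}$ points, and let $\vartheta$ be a nearest net point to $\theta$. In the *rounded game*, the learner's state evolves with $\vartheta$, while the benchmark and the reference process still use $\theta$. Lemma B.1 shows that this changes the regret of any controller by $O(1)$.

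Algorithm 2 forms the records. Write $\phi_t=\phi(z_t)$, and let $R=O(\sqrt{\ln T})$ be the radius in Lemma C.1. The operation $\mathrm{round}$ moves each matrix entry to the nearest multiple of $1/d_\phi$.

> **Algorithm 2: Records from lazy least squares**
>
> **Initialize:** any $\hat\theta_1\in\Theta_\delta$, $V_1=R^2\mathrm{Id}$, $\hat V_1=\mathrm{round}(V_1)$ and $\tau=1$.
>
> **At the end of round** $t$:
> 1. Set $r_t=x_{t+1}-\hat\theta_t\phi_t$ and $V_{t+1}=V_t+\phi_t\phi_t^\top\mathbf 1\{\|\phi_t\|\le R\}$.
> 2. If $\det V_{t+1}>2\det V_\tau$, make an *update*. Set $\tau=t+1$ and $\hat V_{t+1}=\mathrm{round}(V_{t+1})$. Let $\hat\theta_{t+1}$ minimize $\sum_{s\le t}\|x_{s+1}-\theta'\phi_s\|^2$ over $\theta'\in\Theta_\delta$. Set $M_t=(\hat\theta_{t+1},\hat V_{t+1})$.
> 3. Otherwise, keep $\hat\theta$ and $\hat V$ unchanged and set $M_t=\emptyset$.
> 4. Record $O_t=(r_t,c_t,M_t)$.

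The seed can leak in two ways. It shifts each residual by the prediction error, and Assumption 3 charges only the *square* of this shift. The squared errors have a polylogarithmic sum. The seed also affects the messages $M_t$, but only $O(d_\phi\ln T)$ of them are nonempty.

**Lemma 3.5.** *In the rounded game, Algorithm 1 with the records of Algorithm 2 satisfies Property 1 with $\omega_t=w_t$, and $\Lambda\le\tilde O((1+J)d^3)$.*

No separate exploration is needed. The records determine a lower confidence bound on the cost of every window. By Lemma 3.3, this bound has nearly the same expectation at the learner's window as at the reference window. The learner therefore pays only for the uncertainty along its own trajectory. Appendix B gives the details.

**Theorem 3.6.** *Under Assumptions 1–3, there is a controller that knows neither $\theta$ nor $P$ and satisfies*
$$\mathrm{Reg}_T\le\tilde O\Big(d^{3/2}\sqrt{(1+J)T}\Big)$$
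*for every $\theta\in\Theta$, every admissible $P$ and every cost sequence.*

The lower bound in Theorem 3.4 holds for every $\theta$ and $P$, so the dependence on $T$ is again optimal up to logarithms. For a fixed cost, Lemma 2.1 shows that both upper bounds also hold against the optimal history-dependent policy.

## 4 Conclusion and Future Directions

For stable systems with i.i.d. noise, $\sqrt T$ regret requires neither a restricted policy class nor convex costs. This remains true when the dynamics and a smooth noise distribution are both unknown.

We do not know whether Assumption 3 can be removed from Theorem 3.6, or what the optimal power of $d$ is there. It would also be useful to have a direct controller that avoids minimax duality.

## A Omitted proofs in Section 3.1

We use the constant $\Xi$, the radius $R$ and the event $\mathcal B$ from Lemma C.1. We write $\mathrm{clip}$ for projection onto $[-R,R]$.

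### A.1 Proof of Lemma 3.1

Represent a controller by its *plan*. Here $\chi_t(u_{1:t},c_{<t};y_{<t})$ is the probability, over the seed, that the controller outputs $u_{1:t}$ when fed these costs and signals. Plans satisfy
$$\chi_0=1,\qquad \chi_t\ge0,\qquad \sum_{u_t}\chi_t=\chi_{t-1}.$$
Conversely, any such family defines a controller through the ratios $\chi_t/\chi_{t-1}$. Costs are deterministic in each environment, so no measurability in them is needed.

Regard each $\chi_t(u_{1:t},c_{<t};\cdot)$ as a point of the unit ball of $L^\infty(\lambda^{\otimes(t-1)})$, with the weak-\* topology. The constraints above are convex and closed. By the Banach–Alaoglu and Tychonoff theorems, the set of plans is compact and convex.

For a fixed control sequence $u$, let $G_E(u,y)$ be the density of $y_{1:T}$ multiplied by the conditional expected total cost given $y_{1:T}$. This function is integrable by Lemma C.1. Since the seed is independent of the noise, the expected cost of a plan is
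$$\sum_u\int\chi_T(u,c_{<T};y_{<T})\,G_E(u,y)\,d\lambda^{\otimes T}(y).$$
Regret is therefore affine and continuous in the plan.

The minimax theorem of Fan (1953) gives $\min_a\sup_bF(a,b)=\sup_b\min_aF(a,b)$ whenever $a$ ranges over a compact convex Hausdorff set, $b$ ranges over a convex set, and $F$ is convex and lower semicontinuous in $a$ and concave in $b$. Apply it to plans and finitely supported priors. ∎

### A.2 Proof of Lemma 3.2

Every $n$ consecutive rounds contain a reset, and the residue class is uniform. Hence there is a kernel $K_E$, not depending on $t$, such that for all $t>m$,
$$\mathrm{Law}(S_t^\circ\mid E,\omega_{1:T})=K_E(\cdot\mid\omega_{t-m},\dots,\omega_{t-1}).$$
Introduce one auxiliary variable $S^\dagger$ whose law given $(E,\omega_{1:T})$ is $K_E(\cdot\mid\omega_1,\dots,\omega_m)$.

Fix $t>m$ and let
$$\omega'=(\omega_{t-m},\dots,\omega_{t-1},\ \omega_1,\dots,\omega_{t-m-1}).$$
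Given $E$, the $\omega_s$ are i.i.d. Thus $(E,\omega',\omega_t,S_t^\circ)$ has the same law as $(E,\omega_{<t},\omega_t,S^\dagger)$. Moreover, $\omega'$ and $\omega_{<t}$ determine each other, and $\vartheta$ and the costs are functions of $E$. It follows that
$$I(S_t^\circ;\omega_t,c_t\mid\vartheta,\omega_{<t},c_{<t})=I(S^\dagger;\omega_t,c_t\mid\vartheta,\omega_{<t},c_{<t}).$$
By the chain rule, the right-hand sides sum to at most the entropy of $S^\dagger$, which is at most $\ln|\mathcal S|$. ∎

### A.3 Proof of Lemma 3.3

Step 3 of Algorithm 1 is a maximal coupling. Given $O_{\le t}$, the window $S_t'$ has law $q_t$, and a repair has probability $\mathrm{TV}(p_t,q_t)$. In particular,
$$(S_t',O_{\le t})\overset{d}{=}(S_t^\circ,O_{\le t}). \tag{2}$$
Step 4 and the initialization then show that, for every $t$, the windows $S_t$ and $S_t^\circ$ have a common law $\bar q_t$ given $O_{<t}$.

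Let $\varepsilon_t$ be the probability of a repair in round $t$. Compare both $p_t$ and $q_t$ with $\bar q_t$. Pinsker's and Jensen's inequalities give
$$\varepsilon_t\le\sqrt{\tfrac12I(S_t;O_t\mid O_{<t})}+\sqrt{\tfrac12I(S^\circ_t;O_t\mid O_{<t})}.$$

Let $a_t=I(\vartheta,\xi;O_t\mid O_{<t})$, so that $\sum_ta_t=\Lambda$. Let $i_t$ be the summand in Lemma 3.2. Since $S_t$ is a function of $(\xi,O_{<t})$, the first mutual information above is at most $a_t$. For the second,
$$\begin{aligned}
I(S_t^\circ;O_t\mid O_{<t})&\le a_t+I(S_t^\circ;O_t\mid\vartheta,\xi,O_{<t})\\
&=a_t+I(S_t^\circ;\omega_t,c_t\mid\vartheta,\xi,\omega_{<t},c_{<t})\\
&=a_t+i_t.
\end{aligned}$$
These three steps use the chain rule, Property 1 and the independence of $\xi$, respectively. Hence $\varepsilon_t\le\sqrt{2a_t+i_t}$ for $t>m$. By Lemma 3.2 and Cauchy–Schwarz,
$$\sum_{t=1}^T\varepsilon_t\le m+\sqrt{T(2\Lambda+\ln|\mathcal S|)}.$$

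Almost surely, $S_{s+1}$ is obtained from $S_s'$ by deleting the first entry and appending $u_{s+1}$, because consecutive reference windows overlap in this way. So $U_t=S_t'$ unless a repair occurs in one of the rounds $t-L,\dots,t$. By (2), the $t$-th term in the lemma is at most $2R\sum_{s=t-L}^t\varepsilon_s$. Summing over $t$ completes the proof. ∎

### A.4 Proof of Theorem 3.4

The following consequence of Lemma 3.3 is used for both upper bounds. From here on we suppress the argument $O_{\le t}$ of $\ell_t$.

**Lemma A.1.** *Suppose Property 1 holds and $|\ell_t|\le R$. Let $\mathcal G$ be an event with $\Pr(\mathcal G^c)\le3T^{-4}$. Suppose that on $\mathcal G$, for all $t>m$,*
$$c_t(z_t)-c_t(z_t^\circ)\le\ell_t(U_t)-\ell_t(S_t^\circ)+e_t, \tag{3}$$
*where $e_t\ge0$. Then the expected regret under the prior is at most*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{t>m}e_t\Big]+\tilde O\big(\sqrt{T(\Lambda+d_u)}\big).$$

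*Proof.* Since $z_t^\circ\sim\mu$ given $E$, the expected regret equals $\sum_t\mathbb E[c_t(z_t)-c_t(z_t^\circ)]$. The first $m$ rounds contribute at most $2\Xi m$.

Outside $\mathcal G$, inequality (3) holds with $e_t$ replaced by $\|z_t\|+\|z_t^\circ\|+2R$. By Cauchy–Schwarz and Lemma C.1, these replacement terms have total expectation $O(1)$. Lemma 3.3 bounds the terms involving $\ell_t$. ∎

**Upper bound.** Let $\omega_t$ be $w_t$ rounded to a fixed countable grid, with $\|\omega_t-w_t\|\le\delta$. Take $O_t=(\omega_t,c_t)$ and let $\vartheta$ be constant. Property 1 holds. The records are independent of $\xi$, so $\Lambda=0$.

For a window $v=(v_{t-L},\dots,v_t)$, define
$$\hat x_{t-L}=0,\qquad\hat x_{s+1}=\theta\phi(\hat x_s,v_s)+\omega_s,\qquad\ell_t(v)=\mathrm{clip}\big(c_t(\hat x_t,v_t)\big).$$
We work on $\mathcal G=\mathcal B$. For $v=U_t$, Assumption 1 gives
$$\|x_t-\hat x_t\|\le\kappa\rho^LR+\kappa\delta/\gamma.$$

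Let $\mathcal R_t$ be the event that a reset occurs in rounds $t-L+1,\dots,t$. It has probability at most $L/n$. Outside $\mathcal R_t$, the reference states in this window solve (1) with controls $v_s^\circ$ and disturbances within $\kappa\delta$ of $w_s$. For $v=S_t^\circ$ we therefore have
$$\|z_t^\circ-(\hat x_t,v_t^\circ)\|\le\delta+\kappa\rho^LR+\kappa(1+\kappa)\delta/\gamma.$$

Both bounds are $O(R/T)$. Both true costs lie in $[-R,R]$, so clipping does not increase either error. Thus (3) holds with $e_t=O(R/T)+4R\,\mathbf 1_{\mathcal R_t}$. Lemma A.1 gives expected regret $\tilde O(\sqrt{d_uT})$ under every finitely supported prior. Finally, apply Lemma 3.1 with $y_t=\omega_t$ and counting measure.

**Lower bound.** We embed the standard lower bound for prediction with experts. By a volume argument, the unit ball contains a $\frac12$-separated set $\mathcal U$ of $2^{d_u}$ points. Label these points bijectively by $b(u)\in\{\pm1\}^{d_u}$.

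Form $d_u$ blocks of $k=\lfloor T/d_u\rfloor$ rounds, and use zero cost in any remaining rounds. In block $j$, let $c_t(x,u)=\sigma_tb_j(u)/4$, where the $\sigma_t$ are independent uniform signs. These costs are $1$-Lipschitz on $\mathbb R^{d_x}\times\mathcal U$, and they extend to the whole space with the same constant.

Every controller has expected cost zero. By Khintchine's inequality, the best constant control has expected cost at most $-\frac{d_u}4\sqrt{k/2}$. Each constant control has an invariant law, by the construction in the proof of Lemma 2.1. Some fixed sign sequence therefore gives regret $\Omega(\sqrt{d_uT})$. ∎

## B Omitted proofs in Section 3.2

### B.1 Rounding and estimation

**Lemma B.1.** *For any controller and environment, the expected total costs in the original and rounded games differ by $O(1)$.*

*Proof.* Let $Q$ and $Q'$ be the two laws of the trajectory. The chain rule, Assumption 3 and Lemma C.1 give
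$$\mathrm{KL}(Q\|Q')\le J\sum_t\mathbb E_Q\|(\theta-\vartheta)\phi_t\|^2\le JT\delta^2\Xi^2.$$
The total cost has second moment at most $T^2\Xi^2$ under both laws. By Cauchy–Schwarz and the inequality $\int(\sqrt{dQ}-\sqrt{dQ'})^2\le\mathrm{KL}(Q\|Q')$, its two expectations differ by at most
$$2T\Xi\sqrt{\mathrm{KL}(Q\|Q')}\le2\Xi^2T^{3/2}\delta\sqrt J=O(1).\qquad∎$$

The rest of this appendix concerns the rounded game. Define
$$\iota=\ln(|\Theta_\delta|T^4),\qquad\beta^2=32W^2\iota+8\kappa^2R^2,\qquad B_t(z)=\beta\sqrt{\phi(z)^\top\hat V_t^{-1}\phi(z)}.$$
Then $\beta^2=\tilde O(d^2)$. Both $\hat\theta_t$ and the function $B_t$ are determined by $O_{<t}$.

Let $\tau$ be the value held by Algorithm 2 during round $t$. Rounding changes a matrix by at most $1/2$ in operator norm, and $V_\tau\succeq\mathrm{Id}$. Also $V_t\succeq V_\tau$ and $\det V_t\le2\det V_\tau$. Hence
$$\tfrac12V_\tau\preceq\hat V_t\preceq2V_\tau,\qquad V_t\preceq2V_\tau. \tag{4}$$
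In particular, $B_t$ is $\sqrt2\beta$-Lipschitz. Since $V_{T+1}\preceq(1+T)V_1$, the number of updates is always at most $K=d_\phi\log_2(1+T)$.

**Lemma B.2.** *There is an event $\mathcal G\subseteq\mathcal B$ with $\Pr(\mathcal G^c)\le3T^{-4}$ on which*
$$\|(\vartheta-\hat\theta_t)\phi(z)\|\le B_t(z)\quad\text{for all }t\text{ and }z,\qquad\sum_{t=1}^TB_t(z_t)^2\le8\beta^2d_\phi\ln(1+T).$$

*Proof.* Condition on $E$ and $\xi$. Fix $\theta'\in\Theta_\delta$, and let $h_s=(\theta'-\vartheta)\phi_s$. A centered vector satisfying Assumption 2 has $\mathbb Ee^{h^\top w}\le e^{W^2\|h\|^2}$ for all $h$. Therefore
$$\exp\Big(\sum_{s\le t}\Big[\frac{h_s^\top w_s}{4W^2}-\frac{\|h_s\|^2}{16W^2}\Big]\Big)$$
is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-T^{-4}$,
$$2\sum_{s\le t}h_s^\top w_s\le\frac12\sum_{s\le t}\|h_s\|^2+8W^2\iota\qquad\text{for all }t\text{ and }\theta'.$$
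Let $\mathcal G$ be the intersection of this event with $\mathcal B$.

Since $\vartheta\in\Theta_\delta$, a least-squares minimizer satisfies $\sum\|h_s\|^2\le2\sum h_s^\top w_s$. On $\mathcal G$ it thus satisfies $\sum\|h_s\|^2\le16W^2\iota$. With $\Delta=\vartheta-\hat\theta_t$, this gives
$$\|\Delta V_\tau\Delta^\top\|\le4\kappa^2R^2+16W^2\iota=\beta^2/2.$$
The same bound holds before the first update. By (4), $V_\tau^{-1}\preceq2\hat V_t^{-1}$, and the first claim follows.

For the second claim, put $g_t=\phi_t^\top V_t^{-1}\phi_t$. By (4), $B_t(z_t)^2\le4\beta^2g_t$. On $\mathcal B$ we have $\|\phi_t\|\le R$, so $g_t\le1$ and $\det V_{t+1}=(1+g_t)\det V_t$. Thus
$$\sum_tg_t\le2\sum_t\ln(1+g_t)\le2d_\phi\ln(1+T).\qquad∎$$

### B.2 Proof of Lemma 3.5

The tuple $(\vartheta,\xi,w_{\le t},c_{\le t})$ determines the learner's run, and hence $O_{\le t}$. Conversely, $(\xi,O_{\le t})$ determines the controls and the estimates. It then determines the states through $x_{s+1}=\hat\theta_s\phi_s+r_s$. Together with $\vartheta$, these give $w_s=x_{s+1}-\vartheta\phi_s$. This proves Property 1.

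Since $\vartheta$ is a function of $E$ and $\xi$ is independent of $E$,
$$\Lambda\le\ln|\Theta_\delta|+I(\xi;O_{1:T},E\mid\vartheta)=\ln|\Theta_\delta|+I(\xi;O_{1:T}\mid E).$$
For any laws $Q_E$ that do not depend on $\xi$,
$$I(\xi;O_{1:T}\mid E)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(O_{1:T}\mid\xi,E)\,\big\|\,Q_E\big).$$

The entries of $V_t$ are bounded by $R^2(1+T)$. The number $N$ of possible nonempty messages therefore satisfies $\ln N=\tilde O(d^2)$. Choose $Q_E$ as follows. The costs are those of $E$, and the residuals are i.i.d. from $P$. Independently, each message is empty with probability $T/(T+1)$ and is otherwise uniform over the $N$ possibilities.

Given $(\xi,E,O_{<t})$, the true law of $r_t$ is $P+(\vartheta-\hat\theta_t)\phi_t$. Once $r_t$ is also given, $M_t$ is determined. The chain rule and Assumption 3 yield
$$I(\xi;O_{1:T}\mid E)\le J\,\mathbb E\sum_{t=1}^T\|(\vartheta-\hat\theta_t)\phi_t\|^2+1+K\ln\big((T+1)N\big).$$
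On $\mathcal G$, the sum is $\tilde O(d^3)$ by Lemma B.2. Outside $\mathcal G$, each term is at most $4\kappa^2(1+\|z_t\|)^2$, so this part has expectation $O(1)$ by Cauchy–Schwarz and Lemma C.1. Finally, $K\ln((T+1)N)=\tilde O(d^3)$. ∎

### B.3 Proof of Theorem 3.6

Fix a finitely supported prior, and run Algorithm 1 with the records of Algorithm 2. Call a round $t>m$ *clean* if $M_{t-L},\dots,M_{t-1}$ are all empty. The records determine which rounds are clean, and at most $LK$ rounds are not.

For a clean round, let $\hat\theta$ and $B$ be the common values of $\hat\theta_s$ and $B_s$ over $t-L\le s\le t$. For a window $v$, define the nominal trajectory
$$\hat x_{t-L}=0,\qquad\hat z_s=(\hat x_s,v_s),\qquad\hat x_{s+1}=\hat\theta\phi(\hat z_s)+r_s,$$
and the optimistic cost
$$\ell_t(v)=\mathrm{clip}\Big(c_t(\hat z_t)-\kappa\sum_{s=t-L}^{t-1}\rho^{t-1-s}B(\hat z_s)\Big).$$
In all other rounds, set $\ell_t=0$. Each $\ell_t$ depends only on $v$ and $O_{\le t}$. Also define
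$$\Gamma_t=\kappa\sum_{s=t-L}^{t-1}\rho^{t-1-s}B_s(z_s).$$
We now verify (3) in a clean round, on the event $\mathcal G$ of Lemma B.2.

**The learner's window.** Take $v=U_t$. By the definition of $r_s$, the true states obey the nominal recursion, started from $x_{t-L}$. Assumption 1 applied to $\hat\theta$ gives $\|z_s-\hat z_s\|\le\kappa\rho^{s-t+L}R$. Since $c_t$ is $1$-Lipschitz and $B$ is $\sqrt2\beta$-Lipschitz,
$$\ell_t(U_t)\ge c_t(z_t)-\Gamma_t-\eta_1,\qquad\eta_1=\kappa R\rho^L+\sqrt2\beta\kappa^2RL\rho^{L-1}. \tag{5}$$
Clipping preserves this inequality because $c_t(z_t)\le R$.

**The reference window.** Take $v=S_t^\circ$, and suppose that $\mathcal R_t$ does not occur. We write both trajectories as solutions of (1) with parameter $\vartheta$ and controls $v_s^\circ$:
$$\begin{aligned}
x^\circ_{s+1}&=\vartheta\phi(x^\circ_s,v_s^\circ)+w_s+\zeta_s,\\
\hat x_{s+1}&=\vartheta\phi(\hat x_s,v_s^\circ)+w_s+(\vartheta-\hat\theta)\phi(z_s)-(\vartheta-\hat\theta)\phi(\hat z_s).
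\end{aligned}$$
Here $\zeta_s=\theta\phi(z_s^\circ)-\vartheta\phi(x_s^\circ,v_s^\circ)$ has norm at most $\delta(R+\kappa)$. Assumption 1 applied to $\vartheta$, together with Lemma B.2, gives
$$\|z_t^\circ-\hat z_t\|\le\kappa\sum_{s=t-L}^{t-1}\rho^{t-1-s}B(\hat z_s)+\Gamma_t+\eta_2,\qquad \eta_2=\delta+\kappa R\rho^L+\frac{\kappa\delta(R+\kappa)}\gamma.$$
The first term on the right is exactly the one subtracted in $\ell_t$. Since $c_t(z_t^\circ)\ge-R$, clipping again preserves the resulting inequality:
$$\ell_t(S_t^\circ)\le c_t(z_t^\circ)+\Gamma_t+\eta_2. \tag{6}$$

**Summation.** By (5) and (6), inequality (3) holds on $\mathcal G$ for every $t>m$, with
$$e_t=2\Gamma_t+\eta_1+\eta_2+4R\,\mathbf 1\{t\text{ is not clean, or }\mathcal R_t\text{ occurs}\}.$$
On $\mathcal G$, Lemma B.2 and Cauchy–Schwarz give
$$\sum_{t>m}\Gamma_t\le\frac\kappa\gamma\sum_{t=1}^TB_t(z_t)\le\frac\kappa\gamma\sqrt{8T\beta^2d_\phi\ln(1+T)}=\tilde O(d^{3/2}\sqrt T).$$
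Since $\rho^{L-1}\le1/T$, we have $T(\eta_1+\eta_2)=\tilde O(d)$. The indicator terms have total expectation at most $4R(LK+TL/n)=\tilde O(d+\sqrt T)$.

Lemmas A.1 and 3.5 now bound the expected regret under the prior by $\tilde O(d^{3/2}\sqrt{(1+J)T})$. Because $P$ has a density, Lemma 3.1 applies to the rounded game with $y_t=x_{t+1}$ and Lebesgue measure. It gives one controller with this bound in every environment. Lemma B.1 transfers the bound to the original game. ∎

## C Auxiliary lemmas

**Lemma C.1.** *There is a constant $\Xi=O(1)$, with $\Xi\ge1$, such that*
$$\mathbb E\exp\big((1+\|z\|)^2/\Xi^2\big)\le2$$
*both for $z=z_t$, under any controller and any parameter in $\Theta$, and for $z\sim\mu\in\mathcal M(\theta,P)$. Consequently, with $R=\Xi\sqrt{6\ln T}$, the event*
$$\mathcal B=\{1+\|z_t\|\le R\text{ and }1+\|z_t^\circ\|\le R\text{ for all }1\le t\le T\}$$
*has probability at least $1-2T^{-4}$.*

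*Proof.* The zero trajectory solves (1) with controls $u_s$ and disturbances $-\theta\phi(0,u_s)$, which have norm at most $\kappa(1+D)$. Comparing any trajectory with it through Assumption 1 gives
$$\|x_k\|\le\kappa\rho^k\|x_0\|+\kappa\sum_{s=0}^{k-1}\rho^{k-1-s}\big(\|w_s\|+\kappa(1+D)\big).$$
By the triangle inequality for the sub-Gaussian Orlicz norm, the sum has norm $O(1)$, uniformly in $k$. This proves the claim for trajectories started at zero.

For an invariant law $\nu$, start from $x_0\sim\nu$ and let $k\to\infty$. Then $x_k\sim\nu$ for every $k$, while $\rho^k\|x_0\|\to0$ in probability, so the same bound holds.

Finally, Markov's inequality and a union bound give $\Pr(\mathcal B^c)\le4T^{-5}\le2T^{-4}$. ∎

**Proof of Lemma 2.1.** For (i), let $\nu$ be the law of $x_0$ and let $\pi$ be the conditional law of $u_0$ given $x_0$. Since $w_0$ is independent of $z_0$ and $x_1\sim\nu$, the law $\nu$ is invariant under $\pi$.

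For (ii), write a given $T$-round policy as a function of its seed and the past disturbances. Partition $\mathbb Z$ into blocks of length $T$ with a uniformly random offset. In each block, apply this function to that block's disturbances and a fresh seed. This gives a stationary causal control process.

Drive (1) with these controls from state zero at time $-k$. By Assumption 1 and Lemma C.1, the state at each fixed time converges in $L^1$ as $k\to\infty$. The limit is a stationary solution, so its marginal $\mu$ belongs to $\mathcal M(\theta,P)$ by (i).

In the $j$-th round of a block, its state differs from that of the original policy by at most $\kappa\rho^{j-1}\Xi$ in expectation. Hence $T\,\mathbb E_\mu c$ exceeds the expected cost of that policy by at most $\kappa\Xi/\gamma$. Taking the infimum over policies completes the proof. ∎
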